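# A Short Proof of the Regret Bounds for Adaptive Nonlinear Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider certainty equivalence control of a discrete-time nonlinear system with matched uncertainty and stochastic noise. Boffi, Tu, and Slotine showed that the online Newton update has regret $\widetilde O(\sqrt T)$, and $\widetilde O(k\sqrt T)$ when the input is delayed by $k$ steps. We give one short, self-contained proof of both bounds. It applies a single one-step inequality for the estimator at two reference points, the true parameter and an earlier estimate. The algorithm and hypotheses are unchanged, and the constants are no larger. The proof also shows that the cost of delay is additive: the regret is $O(\sqrt{T\log T}+k\log T)$.

## 1 Introduction

An adaptive controller estimates the unknown part of a system while using the estimate to cancel it. Its transient performance can be measured by regret, the cost it pays beyond that of a controller which knows the system. The main result of Boffi et al. (2021) bounds this regret for incrementally stable nonlinear systems under the online Newton update. The bound is $O(\sqrt{T\log T})$ without delay (their Corollary 5.8) and $O(k\sqrt{T\log T})$ with a $k$-step input delay (their Theorem 5.10).

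Their proof passes through online convex optimization. It reduces control regret to prediction error (Theorem 5.6), proves a worst-case regret bound for a sequence of loss functions (Proposition E.2), and converts that bound back into a prediction error. Delay then requires a second reduction (Lemma F.1), two propositions on the movement of the iterates (F.3 and F.4), and a further summation of gradient norms.

In this note we work directly with the dynamics of the estimator. In the metric given by its information matrix, the update is a non-expansive map plus a small forcing term, and this holds relative to *any* admissible reference point. Relative to the true parameter, the forcing has mean zero, so squared distances telescope. Relative to the estimate from $k$ steps earlier, the distance starts at zero, so the triangle inequality controls it. These two observations give the theorem for all $k\ge0$ at once.

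The loss functions, the worst-case regret bound and its conversion, the second reduction, and the separate movement propositions are no longer needed. Most of the saving is in the treatment of delay, where the simpler argument also replaces $k\sqrt{T\log T}$ by $k\log T$. We do not revisit the results of Boffi et al. on other update laws.

## 2 Related Work

The closest work is Boffi et al. (2021), and we know of no later simplification of their proof. We keep their coupling of the two trajectories, which we reprove, and their division of the delayed error into a current error and a drift. Karapetyan et al. (2024) obtain finite regret for the noiseless model under excitation conditions. Li (2026) proves almost sure rates for nonlinearly parameterized self-tuning regulators.

Our tools are classical. The quadratic potential and the determinant estimate appear in the least-squares analysis of Lai and Wei (1982), and underlie the online Newton analysis of Hazan et al. (2007). For $k=0$, our estimate is that classical recursion taken in expectation. It is also well known that Kalman-type estimators contract in their information metric; see, e.g., Tan et al. (2015).

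Additive delay penalties are known for stochastic bandits (Joulani et al., 2013; Howson et al., 2022). Qiu et al. (2025) obtain regret of order $k\log T$ for a delayed, follow-the-regularized-leader form of online Newton. Like us, they bound the drift by products of local norms, for which they use a stability lemma and a delayed elliptical potential lemma. Our observation is that the inequality already needed for $k=0$ supplies the drift bound once its reference point is moved.

## 3 Problem Statement

Fix an integer delay $k\ge 0$ and consider
$$
x_{t+1}=f(x_t,t)+B(x_t,t)\big(u_{t-k}-Y(x_t,t)\alpha\big)+w_t . \tag{3.1}
$$
The measurable maps $f$, $B$, $Y$ are known and take values in $\mathbb R^n$, $\mathbb R^{n\times d}$, $\mathbb R^{d\times p}$, with $f(0,t)=0$. The unknown $\alpha$ lies in $\mathcal C:=\{a\in\mathbb R^p:\|a\|\le D\}$. The noise vectors are independent, have mean zero, and satisfy $\|w_t\|\le W$. When $k\ge1$, we follow Boffi et al. in taking $Y$ to be state-independent and $u_t=0$ for $t<0$.

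Let $x^a_t$ denote the adaptive trajectory, and put $B_t:=B(x_t^a,t)$, $Y_t:=Y(x_t^a,t)$, and $M_t:=B_tY_t$. The controller keeps an estimate $\hat\alpha_t\in\mathcal C$ and plays $u_t=Y_{t+k}\hat\alpha_t$. Set $\hat\alpha_t:=0$ for $t<0$, and write $\tilde\alpha_t:=\hat\alpha_t-\alpha$. The adaptive and comparator trajectories start at the same fixed $x_0$ and satisfy
$$
x^a_{t+1}=f(x^a_t,t)+w_t+e_t,\qquad x^c_{t+1}=f(x^c_t,t)+w_t,\qquad e_t:=M_t\tilde\alpha_{t-k}.
$$
The quantity to be bounded is
$$
\mathsf{Regret}(T):=\mathbb E\sum_{t=0}^{T-1}\big(\|x^a_t\|^2-\|x^c_t\|^2\big).
$$

### 3.1 The Parameter Update

Once $x^a_{t+1}$ is observed, the controller can evaluate the residual of any candidate $a$:
$$
r_t(a):=x^a_{t+1}-f(x^a_t,t)-B_t(u_{t-k}-Y_ta)=M_t(a-\alpha)+w_t .
$$
Fix $\lambda>0$ and $\hat\alpha_0\in\mathcal C$, and define
$$
A_{-1}:=\lambda I,\qquad A_t:=A_{t-1}+M_t^{\mathsf T}M_t,\qquad K_t:=A_t^{-1}M_t^{\mathsf T},\qquad \|v\|_t^2:=v^{\mathsf T}A_tv .
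$$
The online Newton update with unit step size is
$$
\hat\alpha_{t+1}=\Pi_t\big[\hat\alpha_t-K_t\,r_t(\hat\alpha_t)\big], \tag{3.2}
$$
where $\Pi_t$ is the projection onto $\mathcal C$ in the norm $\|\cdot\|_t$.

## 4 Regret Bounds for the Online Newton Method

We describe the stability of the plant, then that of the estimator, and then state the regret bound. Complete proofs are in Appendix A.

### 4.1 Incremental Stability of the Plant

**Definition 4.1** (cf. Angeli, 2002; Boffi et al., 2021). Let $\beta,\gamma>0$ and $\rho\in(0,1)$. A system $g$ is $(\beta,\rho,\gamma)$-*exponentially incrementally input-to-state stable* (E-$\delta$ISS) if any trajectories $x_{t+1}=g(x_t,t)+\nu_t$ and $y_{t+1}=g(y_t,t)$ obey
$$
\|x_t-y_t\|\le\beta\rho^t\|x_0-y_0\|+\gamma\sum_{s=0}^{t-1}\rho^{t-1-s}\|\nu_s\|\qquad(t\ge0).
$$

Our standing hypothesis is Assumption 5.5 of Boffi et al.

**Assumption 4.2.** For every noise realization bounded by $W$, the system $g(x,t):=f(x,t)+w_t$ is $(\beta,\rho,\gamma)$-E-$\delta$ISS. The operator norms of $B(x,t)$ and $Y(x,t)$ are at most $M$ for all $x,t$.

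We use the constants
$$
R:=2DM^2+W,\qquad B_x:=\beta\|x_0\|+\frac{\gamma R}{1-\rho},\qquad \Lambda:=\min\Big\{p\log\Big(1+\frac{M^4T}{\lambda}\Big),\ \frac{M^4T}{\lambda}\Big\}.
$$
Note that $\|e_t\|\le 2DM^2$, and that $\|r_t(a)\|\le R$ for every $a\in\mathcal C$.

**Proposition 4.3** (cf. Boffi et al., 2021, Theorem 5.6). *For all $k\ge0$ and $T\ge1$,*
$$
\mathsf{Regret}(T)\le\frac{2B_x\gamma}{1-\rho}\;\mathbb E\sum_{t=0}^{T-1}\|e_t\| .
$$

### 4.2 Non-Expansiveness of the Estimator

The influence of observation $t$ is measured by its *leverage* $h_t:=\|M_tA_t^{-1/2}\|^2$. The definitions give, for all vectors $v$ and $r$,
$$
\|v\|_t^2=\|v\|_{t-1}^2+\|M_tv\|^2,\qquad \|M_tv\|^2\le h_t\|v\|_t^2,\qquad \|K_tr\|_t^2\le h_t\|r\|^2 . \tag{4.1}
$$

**Proposition 4.4** (cf. Lai and Wei, 1982). *On every realization, $0\le h_t<1$ and $\sum_{t=0}^{T-1}h_t\le\Lambda$.*

The next lemma is the only place where the update rule is used.

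**Lemma 4.5.** *For any $a\in\mathcal C$ and $t\ge0$, put $v:=\hat\alpha_t-a$ and $v^+:=v-K_tM_tv$. On every realization,*
$$
\|\hat\alpha_{t+1}-a\|_t\le\|v^+-K_tr_t(a)\|_t,\qquad \|v^+\|_t^2\le\|v\|_{t-1}^2-(1-h_t)\|M_tv\|^2 .
$$

### 4.3 Main Results

Applying Lemma 4.5 at $a=\alpha$ and at $a=\hat\alpha_{t-k}$ gives the regret bound.

**Theorem 4.6.** *Consider system (3.1) with update (3.2). Under Assumption 4.2, for all $\lambda>0$, $k\ge0$, and $T\ge1$,*
$$
\mathsf{Regret}(T)\le\frac{2B_x\gamma}{1-\rho}\Big[\sqrt{T\,(4\lambda D^2+R^2\Lambda)}+kR\Lambda+kDM^2\Big].
$$

The bounds of Boffi et al. follow term by term.

**Corollary 4.7.** *Suppose also that $M\ge1$. With $G:=M^2R$ and $\ell:=\log(1+M^4T/\lambda)$,*
$$
\mathsf{Regret}(T)\le\frac{2B_x\gamma}{1-\rho}\sqrt T\sqrt{4D^2(\lambda+M^4)+pG^2\ell}+\frac{2B_x\gamma Gk}{1-\rho}\sqrt{\frac{pT\ell}{\lambda}}+kB_x^2 .
$$

For $k=0$, this is exactly their Corollary 5.8. For $k\ge1$, it is their Theorem 5.10 without its extra summand $2B_xM^2D\gamma/(1-\rho)^2$, and with one misprint corrected. They print $\log(1+M^2T/\lambda)$ in place of $\ell$ in the middle term, although their determinant estimate gives $\ell$, since $\|M_t\|^2$ can equal $M^4$. Appendix B shows that the correction is necessary.

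## 5 Conclusion and Future Work

One inequality for the estimator, read at two reference points, gives the regret bounds with and without delay. It also shows that delays up to order $\sqrt{T/\log T}$ preserve the $O(\sqrt{T\log T})$ rate. The analysis uses the state independence of $Y$ only to make the delayed controller causal. Extending it to controllers that must predict $Y(x_{t+k},t+k)$ is a natural next step.

## A Proofs for the Online Newton Results

Sums over $t$ run from $0$ to $T-1$ unless marked otherwise. We begin with the three auxiliary statements.

**Proof of Proposition 4.3.** Fix the noise. The zero sequence and $x^a$ are trajectories of $g$ with inputs $-w_t$ and $e_t$, respectively. Comparing each with $x^c$ gives
$$
\|x_t^c\|\le\beta\|x_0\|+\frac{\gamma W}{1-\rho},\qquad \|x^a_t-x^c_t\|\le\gamma\sum_{s=0}^{t-1}\rho^{t-1-s}\|e_s\| .
$$
Both states therefore have norm at most $B_x$, so $\|x_t^a\|^2-\|x_t^c\|^2\le2B_x\|x_t^a-x_t^c\|$. Sum over $t$, bound each geometric series by $1/(1-\rho)$, and take expectations. ∎

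**Proof of Proposition 4.4.** The matrix
$$
A_t^{-1/2}A_{t-1}A_t^{-1/2}=I-A_t^{-1/2}M_t^{\mathsf T}M_tA_t^{-1/2}
$$
has its eigenvalues in $(0,1]$, and the smallest is $1-h_t$. Hence $h_t<1$ and $\det A_{t-1}/\det A_t\le1-h_t\le e^{-h_t}$. Multiplying over $t$ and using $A_{T-1}\preceq(\lambda+M^4T)I$ gives $\sum_th_t\le p\log(1+M^4T/\lambda)$. Also $h_t\le M^4/\lambda$, because $A_t\succeq\lambda I$. ∎

**Proof of Lemma 4.5.** Since $r_t(\hat\alpha_t)=M_tv+r_t(a)$, the point projected in (3.2) is $a+v^+-K_tr_t(a)$. Projection onto the convex set $\mathcal C$ does not increase the distance to $a$, which proves the first inequality. For the second, expand and use (4.1):
$$
\|v^+\|_t^2=\|v\|_t^2-2\|M_tv\|^2+\|K_tM_tv\|_t^2\le\|v\|_{t-1}^2-(1-h_t)\|M_tv\|^2 .\qquad ∎
$$

We now prove the main result.

**Proof of Theorem 4.6.** By Proposition 4.3, it suffices to show that
$$
\mathbb E\sum_t\|e_t\|\le\sqrt{T(4\lambda D^2+R^2\Lambda)}+kR\Lambda+kDM^2 . \tag{A.1}
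$$

*The true parameter as reference.* Take $a=\alpha$ in Lemma 4.5, so that $r_t(a)=w_t$, and square the first inequality. The cross term $-2\langle M_tv^+,w_t\rangle$ has mean zero, because $M_tv^+$ is bounded and depends only on $w_0,\dots,w_{t-1}$. Thus
$$
\mathbb E\|\tilde\alpha_{t+1}\|_t^2\le\mathbb E\Big[\|\tilde\alpha_t\|_{t-1}^2-(1-h_t)\|M_t\tilde\alpha_t\|^2+h_tW^2\Big].
$$
Telescoping, with $\|\tilde\alpha_0\|_{-1}^2\le4\lambda D^2$ and $\sum_t h_t\le\Lambda$, gives
$$
\mathbb E\sum_t(1-h_t)\|M_t\tilde\alpha_t\|^2\le4\lambda D^2+W^2\Lambda . \tag{A.2}
$$

*An earlier estimate as reference.* Fix $t\ge k$ and take $a=\hat\alpha_{t-k}$. Lemma 4.5 and the triangle inequality give
$$
\|\hat\alpha_{s+1}-a\|_s\le\|\hat\alpha_s-a\|_{s-1}+R\sqrt{h_s}.
$$
The distance is zero at $s=t-k$, so $\Delta_t:=\hat\alpha_t-\hat\alpha_{t-k}$ satisfies $\|\Delta_t\|_{t-1}\le R\sum_{j=1}^k\sqrt{h_{t-j}}$. The first two relations in (4.1) give $(1-h_t)\|M_t\Delta_t\|^2\le h_t\|\Delta_t\|_{t-1}^2$. Using $1-h_t\le\sqrt{1-h_t}$ and then Cauchy–Schwarz,
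$$
\sum_{t=k}^{T-1}(1-h_t)\|M_t\Delta_t\|\le R\sum_{j=1}^k\sum_{t=k}^{T-1}\sqrt{h_th_{t-j}}\le kR\Lambda . \tag{A.3}
$$

*Summation.* For $t<k$ we have $e_t=-M_t\alpha$, so these steps contribute at most $kDM^2$. For $t\ge k$ we have both $e_t=M_t\tilde\alpha_t-M_t\Delta_t$ and $\|e_t\|\le2DM^2$. Averaging with weights $1-h_t$ and $h_t$ gives
$$
\|e_t\|\le\Big[(1-h_t)\|M_t\tilde\alpha_t\|+h_t\cdot2DM^2\Big]+(1-h_t)\|M_t\Delta_t\| .
$$
The last terms sum to at most $kR\Lambda$ by (A.3). The weights have total mass $T$, so by Cauchy–Schwarz and (A.2), the expected sum of the brackets is at most
$$
\sqrt{T\;\mathbb E\sum_t\Big[(1-h_t)\|M_t\tilde\alpha_t\|^2+h_t\cdot4D^2M^4\Big]}\le\sqrt{T\big(4\lambda D^2+(W^2+4D^2M^4)\Lambda\big)} .
$$
Since $W^2+4D^2M^4\le R^2$, this proves (A.1). ∎

**Proof of Corollary 4.7.** For the first term of Theorem 4.6, use $R\le G$ and $\Lambda\le p\ell$. For the second, a minimum is at most the geometric mean, so $R\Lambda\le G\sqrt{pT\ell/\lambda}$. For the third, use $2\gamma DM^2/(1-\rho)\le B_x$. ∎

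## B The Logarithm in the Delayed Bound

This appendix is not used in the proof. It shows that Theorem 5.10 of Boffi et al. fails if the misprinted factor $\log(1+M^2T/\lambda)$ is read literally.

Take $n=2$, $d=1$, $x_0=0$, and $\hat\alpha_0=0$. Let
$$
f((y,z),t)=(|z|/2,\,0),\quad B=(M,0)^{\mathsf T},\quad w_t=(0,\pm1),\quad D=M^{-2},\quad \alpha=-\tfrac{D}{\sqrt p}(1,\dots,1),
$$
with independent fair signs. Put $T=pk$ and $\lambda=M^{7/2}T$. For $1\le i\le p$ and $(i-1)k\le t<ik$, let $Y_t$ be $M$ times the $i$th coordinate row vector, and set $Y_t=0$ for $t\ge T$. Since $f$ is $\frac12$-Lipschitz, Assumption 4.2 holds with $(\beta,\rho,\gamma)=(1,\frac12,1)$. With $W=1$, we have $B_x=6$ and $G=3M^2$.

Each $A_t$ is diagonal, so $\Pi_t$ keeps zero coordinates at zero. The $i$th coordinate of $\hat\alpha_s$ therefore vanishes for $s\le(i-1)k$, and $e_t=(p^{-1/2},0)$ for every $t<T$. The second coordinates of $x_t^a$ and $x_t^c$ agree. For $2\le t<T$, their first coordinates are $\frac12+p^{-1/2}$ and $\frac12$. The terms $t=0,1$ are nonnegative, so
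$$
\mathsf{Regret}(T)\ge(T-2)/\sqrt p\ge k\sqrt p-2 .
$$
On the other hand, $\log(1+x)\le x$ shows that, for fixed $p$ and $M$, the printed bound is at most
$$
k\Big(36+72\sqrt{p/M}+48\,p\,M^{-1/4}\Big)+O(\sqrt k).
$$
Choose $p=38^2$, and then $M$ so large that the parenthesis is at most $37$. The printed bound fails for all large $k$.
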